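# The minimax optimality of maximally informative models under misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on gene regulation and neural coding are often analyzed by searching a class of filters for the one whose output has the most mutual information with the measurements. Kinney and Atwal showed that this search optimizes every dependence measure obeying the Data Processing Inequality (DPI), provided the class contains the true filter. Real model classes rarely do, and different measures can then favor different filters. Here we determine how much of their theorem survives. Suppose some filter in the class comes within $\eta$ of the best attainable value of every normalized DPI-satisfying measure, and that the measurement has $k$ possible values. We show that the worst-case shortfall of a maximally informative filter is asymptotically $v(\eta\log(k/\eta))$, where $v$ is the sharp form of Pinsker's bound. The upper bound extends to continuous measurements. We then prove a converse for arbitrary objective functions: when $k$ is large and $\eta=k^{-o(1)}$, no way of scoring filters has a better guarantee than mutual information, even by a constant factor. This range of $\eta$ is exact, since outside it one does better by adding noise to the measurements. Rényi informations of every other order can fail completely when $\eta$ is only polynomially small in $k$.

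## 1 Introduction

This paper concerns inference in the large data limit when every candidate model is wrong. We use the "SRM" setting of Kinney and Atwal (2014):

$$
\underset{\text{signal}}{S}\ \xrightarrow{\ \text{filter }\theta^*\ }\ \underset{\text{representation}}{R^*}\ \xrightarrow{\ \text{noise function }\pi^*\ }\ \underset{\text{measurement}}{M}.\tag{1}
$$

Neither $\theta^*$ nor $\pi^*$ is known. The analyst proposes a class $\Theta$ of filters. Each $\theta\in\Theta$ predicts a representation $R=\theta(S)$, and with unlimited data its joint law $p(R,M)$ with the measurement can be observed. A common procedure in neuroscience (Paninski, 2003; Sharpee et al., 2004) and in studies of transcription (Kinney et al., 2010) is to maximize the mutual information $I(\theta)=I[R;M]$.

The justification rests on DPI. A dependence measure $\mathcal D$, meaning a real function of the joint law, satisfies DPI if $\mathcal D[R_1;M]\le \mathcal D[R_2;M]$ for every Markov chain $R_1\leftrightarrow R_2\leftrightarrow M$. Write $\Theta_{\mathcal D}$ for the maximizers of $\mathcal D$ in $\Theta$, and $\Theta_{\rm DPI}$ for the intersection of these sets over all such measures. The main theorem of Kinney and Atwal (2014) is

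$$
\theta^*\in\Theta\quad\Longrightarrow\quad \Theta_I=\Theta_{\rm DPI}.\tag{2}
$$

This leaves two questions. It gives no guarantee when $\theta^*\notin\Theta$, in which case $\Theta_{\rm DPI}$ may be empty. It also does not single out mutual information, because other strictly convex $F$-informations have the same property.

Existing quantitative results mostly compare a representation with a degraded copy of itself. For losses in $[0,1]$, the excess risk from using $R$ in place of $R^*$ is at most $\sqrt{[I(\theta^*)-I(\theta)]/2}$ (Xu and Raginsky, 2022; Györfi et al., 2023). Omanwar et al. (2025) give versions for other divergences. Such bounds say little when the whole class misses an important feature of $S$, even if one of its members is clearly the best.

Closer to our setting is the work on unique information by Banerjee et al. (2018) and Rauh et al. (2019). For finite alphabets, a bound of the same type as our Theorem 1, with larger constants, can be assembled from their results. Entropy continuity bounds (e.g. Alhejji and Smith, 2020) play a similar role for approximately degradable channels (Sutter et al., 2017). Logarithmic loss has also been distinguished among loss functions by an axiom (Jiao et al., 2015) and by its domination of other smooth proper losses (Painsky and Wornell, 2020). To our knowledge, none of this work bounds from below what an arbitrary objective function can achieve.

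We first replace the hypothesis of Eq. 2 by a number $\eta_\Theta$ that records how strongly DPI-satisfying measures disagree on $\Theta$, and bound the regret of mutual information in terms of it (Theorem 1). Our main result is a matching lower bound for every objective function (Theorem 2). We then find the asymptotic worst-case regret of mutual information for all alphabet sizes, and the precise regime in which it is optimal (Theorem 3).

All variables take values in standard Borel spaces, and logarithms are natural. $\|P-Q\|=\sup_E|P(E)-Q(E)|$ is total variation distance. $D(P\|Q)$ is Kullback-Leibler divergence, and $d(a\|b)$ is its value for coins of bias $a$ and $b$. A *garbling* of $R$ is the output of a Markov kernel applied to $R$ with fresh randomness. We write $\mathcal D(\theta)=\mathcal D[\theta(S);M]$ and $R_t=\theta_t(S)$.

## 2 Regret and deficiency

To compare shortfalls in different measures we need a common scale. Call a DPI-satisfying measure *normalized* if

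$$|\mathcal D[R_1;M]-\mathcal D[R_2;M]|\le\|p(R_1,M)-p(R_2,M)\|$$

whenever $R_1$ and $R_2$ take values in the same space. Every decision problem with payoffs $u(\text{action},M)\in[0,1]$ supplies such a measure, namely the best expected payoff $V_u[R;M]$ of an observer who sees $R$.

The *regret* of a filter and the *conflict* of its class are

$$
\rho(\theta)=\sup_{\mathcal D\ \text{normalized}}\ \sup_{\theta'\in\Theta}\,[\mathcal D(\theta')-\mathcal D(\theta)],\qquad \eta_\Theta=\inf_{\theta\in\Theta}\rho(\theta).\tag{3}
$$

DPI-optimal filters have zero regret, so $\eta_\Theta=0$ when $\theta^*\in\Theta$. But $\eta_\Theta$ can also be small when every member of $\Theta$ is far from $\theta^*$.

Regret can be expressed through the Bayesian form of Le Cam's deficiency (Le Cam, 1964; Torgersen, 1991), which van Rooyen and Williamson (2014) applied to feature learning:

$$
\delta(R_1,R_2)=\inf_{R'\text{ a garbling of }R_1}\|p(R',M)-p(R_2,M)\|.\tag{4}
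$$

We also write this as $\delta(\theta_1,\theta_2)$. A version of Le Cam's randomization criterion (Appendix A) gives

$$
\rho(\theta)=\sup_{\theta'\in\Theta}\delta(\theta,\theta').\tag{5}
$$

Thus $0\le\rho\le1$. Regret also controls measures that are not normalized. If a DPI-satisfying measure has a continuous nondecreasing modulus of continuity $\omega$ in total variation, then $\theta$ is within $\omega(\rho(\theta))$ of optimal for it.

Our results involve the function

$$
v(x)=\sup\{a-b:\ 0\le b\le a\le1,\ d(a\|b)\le x\}.\tag{6}
$$

This is the largest total variation distance compatible with divergence $x$, the inverse of the tight Pinsker bound of Vajda (1970) and Fedotov et al. (2003). It behaves as $\sqrt{x/2}$ for small $x$ and tends to $1$ for large $x$.

## 3 Nearly DPI-optimal filters

The exact statement in Eq. 2 needs much less than $\theta^*\in\Theta$.

**Proposition 1.** *If $I(\theta^*)<\infty$, then $\Theta_{\rm DPI}$ is either empty or equal to $\Theta_I$.*

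This follows from the ideas of Blackwell (1953) and the argument of Kinney and Atwal (Appendix A). Finiteness is needed here and in Eq. 2. If $S=M$ is uniform on a square, then one coordinate of $S$ already has infinite information.

To treat classes with no DPI-optimal member, we must measure the resolution of $M$. Let $\nu$ be a probability measure with respect to which $p(M|S)$ has a density $f(S,M)$. For $k\ge1$ put

$$
\tau=\mathbb E\,\log_+\frac{f(S,M)}{k}.\tag{7}
$$

**Theorem 1.** *Suppose $\tau<\infty$ and $\eta_\Theta\le\eta\le1$. Every $\theta\in\Theta$ with $I(\theta)\ge\sup_\Theta I-\epsilon$ satisfies*

$$
\rho(\theta)\le 2\eta+v\!\left(\epsilon+\tau+\eta\log\frac{e^2k}{\eta}\right),\tag{8}
$$

*where the last term inside $v$ is read as $0$ when $\eta=0$.*

The proof is in Appendix B. Three cases illustrate its scope.

* If $M$ has at most $k$ values, a uniform $\nu$ gives $\tau=0$.
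* If $M$ is $R^*$ plus Gaussian noise of standard deviation $\sigma$, and $R^*$ lies in an interval of length $L$, then $\tau=0$ with $k=1+L/(\sigma\sqrt{2\pi})$. Here $\nu$ is proportional to the upper envelope of the noise densities.
* Whenever $I(\theta^*)<\infty$, the choice $\nu=p(M)$ gives $\tau\to0$ as $k\to\infty$. So in any such experiment, the regret of information maximizers tends to zero with $\eta_\Theta$, uniformly over all classes $\Theta$.

Applying Eq. 8 to $\Theta\cup\{\theta^*\}$ with $\eta=0$ and $k\to\infty$ recovers the excess risk bound quoted in the Introduction.

## 4 Optimal objective functions

### 4.1 A limit on every objective function

By an *objective function* $\mathcal J$ we mean any real function of $p(R,M)$. It need not satisfy DPI or be continuous. For an integer $k\ge2$ and $0<\eta\le1$, let

$$
W_{\mathcal J}(k,\eta)=\sup\{\rho(\theta):\ \theta\in\Theta_{\mathcal J}\},\qquad W_*(k,\eta)=\inf_{\mathcal J}W_{\mathcal J}(k,\eta).\tag{9}
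$$

The supremum runs over all SRM experiments with $M\in\{1,\dots,k\}$ and all classes with $\eta_\Theta\le\eta$. The infimum is taken separately for each $(k,\eta)$, so the objective may be tuned to both.

**Theorem 2.** *Along any sequence with $k\to\infty$ and $\log(1/\eta)=o(\log k)$,*

$$
W_*(k,\eta)=(1+o(1))\,v(\eta\log k)=(1+o(1))\,W_I(k,\eta).\tag{10}
$$

*The lower bound holds already for classes of two filters, one of which determines $R^*$ except with probability at most $\eta$.*

Mutual information is therefore asymptotically minimax among all objective functions. If $\eta\log k\to x\in(0,\infty)$, the best possible guarantee converges to $v(x)$, and mutual information attains the whole curve.

Since $W_*$ is nondecreasing in $\eta$, Theorems 1 and 2 also locate a threshold. As $k\to\infty$, some objective has vanishing worst-case regret if and only if $\eta\log k\to0$, and in that case mutual information does. At fixed $\eta>0$ we have $W_*\to1$. Hence no objective function satisfies a version of Eq. 8 that is free of the resolution $k$.

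### 4.2 A cycle of filters

The obstruction behind Theorem 2 is a cycle. We construct filters $\theta_0,\theta_1,\dots$, returning eventually to $\theta_0$, such that for every $t$

$$
\delta(\theta_{t+1},\theta_t)\le\eta,\qquad \delta(\theta_t,\theta_{t+1})\ge(1-o(1))\,v(\eta\log k).\tag{11}
$$

Each filter is nearly as good as its predecessor for every purpose, and much better for one purpose. No score can increase strictly all the way around a cycle, so every objective makes a poor choice from some consecutive pair.

Each filter shows the observer one of several "tracks," chosen at random. At each step, all tracks but one acquire a noisy clue about $M$ worth about $\eta\log k$ nats. The remaining track gradually forgets its clues. Staggering the tracks makes the sequence periodic, much as in the endlessly rising scale of Shepard (1964).

The idea of spending an entropy budget $\log k$ in many small steps appears in Neyman (2013), who found the order $\sqrt{n\log k}$ for the variation of $n$-step posterior martingales. Here we need the sharp constant, each step must be valuable in a single fixed decision problem, and the sequence must close up. Appendices C and D give the construction.

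### 4.3 Small alphabets and small conflict

The condition on $\eta$ in Theorem 2 marks the true boundary of optimality.

**Theorem 3.** *Along any sequence with $k/\eta\to\infty$,*

$$
W_I(k,\eta)=(1+o(1))\,v\!\left(\eta\log\frac k\eta\right).\tag{12}
$$

*Along such a sequence, $W_I/W_*\to1$ if and only if $\log(1/\eta)=o(\log k)$.*

Theorem 1 is thus asymptotically exact even for binary measurements such as spikes, where $W_I\sim\sqrt{\eta\log(1/\eta)/2}$ as $\eta\to0$.

An objective that does better outside the stated range is easy to describe. Fix $\beta\in(0,1)$. Obtain $\tilde M$ by replacing $M$, with probability $\beta$, by a uniformly random value. For $\mathcal J=I[R;\tilde M]$ we have

$$
W_{\mathcal J}(k,\eta)\le2\eta+\frac{v(\eta\log(k/\beta))}{1-\beta}.\tag{13}
$$

The added noise caps the reward for rare, very confident predictions, and this removes the $\log(1/\eta)$ term. Theorem 3 and Eq. 13 are proved in Appendix E.

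### 4.4 Rényi information

Let $I_\alpha$ be the $F$-information with $F(x)=(x^\alpha-1)/(\alpha-1)$, that is, the mean of $F\big(p(R,M)/p(R)p(M)\big)$ under $p(R)p(M)$. These measures have been used for filter inference by Paninski (2003) and Kouh and Sharpee (2009). Misspecification separates them sharply from mutual information (Appendix F).

**Proposition 2.** *Fix $\alpha>0$ with $\alpha\ne1$. If $\eta\to0$ and $\eta k^{|\alpha-1|}\to\infty$, then $W_{I_\alpha}(k,\eta)\to1$.*

At $\eta=k^{-|\alpha-1|/2}$, for instance, the worst-case regret tends to $0$ for mutual information and to $1$ for $I_\alpha$.

## 5 Discussion

Kinney and Atwal asked whether consulting other dependence measures could improve on mutual information, and showed that it cannot when the true filter is available. Theorem 2 gives the same answer, in the minimax sense, for misspecified classes and finely resolved measurements. Its proof uses only the ranking of filters. It therefore covers weighted combinations of measures, lexicographic combinations, and fixed tie-breaking rules.

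The theorem concerns procedures that score one filter at a time. Minimizing $\rho$ directly would attain regret arbitrarily close to $\eta_\Theta$, but this requires comparing each filter with all of its competitors.

Two limitations remain. We have not determined $W_*$ outside the range of Theorem 2, in particular for fixed $k$. There we show only that mutual information can be beaten. Also, the filters in our lower bounds are built for the purpose. Structured families, such as linear filters of Gaussian signals, may admit better guarantees.

## Appendix A: deficiency and DPI-optimality

**Deficiency.** Markov kernels contract total variation. Composing kernels therefore gives $\delta(R_1,R_3)\le\delta(R_1,R_2)+\delta(R_2,R_3)$.

Let $\mathcal D$ be normalized, and let $R'$ be a garbling of $R_1$ with values in the space of $R_2$. Then

$$\mathcal D[R_2;M]\le\mathcal D[R_1;M]+\|p(R',M)-p(R_2,M)\|.$$

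Hence $\mathcal D(\theta_2)-\mathcal D(\theta_1)\le\delta(\theta_1,\theta_2)$. For fixed $R_2$, equality is attained by the measure $\mathcal D[R;M]=1-\delta(R,R_2)$. This measure satisfies DPI by composition of kernels, and is normalized by contraction. This proves Eq. 5.

**The function $v$.** Applying DPI for divergence to the indicator of an event gives $\|P-Q\|\le v(D(P\|Q))$. Joint convexity of $d$ makes $v$ concave, and $v$ is nondecreasing with $v(0)=0$. Moreover,

$$
\frac{x}{1+x}\le v(x)\le\sqrt{x/2},\qquad v(cx)\le c\,v(x)\ \ (c\ge1),\qquad v(x)\sim\sqrt{x/2}\ \ (x\to0).\tag{14}
$$

The lower bound comes from $a=1$, $b=e^{-x}$, and the upper bound is Pinsker's inequality. The second statement follows from concavity. The third follows from $d(\frac12+g\|\frac12)\sim2g^2$. In particular, $v$ is continuous on $[0,\infty)$.

**Proof of Proposition 1.** Suppose $\theta_0\in\Theta_{\rm DPI}$. Since $I$ satisfies DPI, $\Theta_{\rm DPI}\subseteq\Theta_I$. Now take $\theta\in\Theta_I$. Consider the measure that equals $1$ on representations having a garbling $R'$ with $p(R',M)=p(\theta(S),M)$, and $0$ on all others. It satisfies DPI and equals $1$ at $\theta$, so it equals $1$ at $\theta_0$.

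Thus $R_0$ has such a garbling $R'$. By the chain rule and finiteness, $I[R_0;M|R']=I(\theta_0)-I(\theta)=0$, so $R_0\leftrightarrow R'\leftrightarrow M$ is a Markov chain. Every DPI-satisfying $\mathcal D$ then obeys $\mathcal D(\theta_0)\le\mathcal D[R';M]=\mathcal D(\theta)$. Hence $\theta\in\Theta_{\rm DPI}$. ∎

## Appendix B: the regret bound

**Lemma 1.** *Let $R_1,R_2$ be garblings of $S$ with values in the same space. If $\tau<\infty$ and $\|p(R_1,M)-p(R_2,M)\|\le t$, where $0<t\le1$, then*

$$I[R_2;M]-I[R_1;M]\le\tau+t\log(e^2k/t).$$

*Proof.* The density of $p(M|R_i=r)$ is $f_i(r,m)=\mathbb E[f(S,m)|R_i=r]$. Choose versions that are probability densities for every $r$. Since $x\log_+(x/k)$ is convex, Jensen's inequality gives $\mathbb E\int f_i\log_+(f_i/k)\,d\nu\le\tau$. Therefore

$$G_i:=\mathbb E\int f_i\log f_i\,d\nu=I[R_i;M]+D(p(M)\|\nu)$$

is finite, and it suffices to bound $G_2-G_1$.

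For $x\ge0$ and $c>0$, write

$$x\log x=x\log c+x-c+\Delta(x,c),\qquad \Delta(x,c)=x\log(x/c)-x+c\ge0.$$

Let $c(r,m)$ be $f_2(r,m)$ clipped to the interval $[t,k]$, and put

$$u(r,m)=\log c(r,m)+1-\int c(r,m')\,d\nu(m').$$

Then $G_i=\mathbb E\,u(R_i,M)+\mathbb E\int\Delta(f_i,c)\,d\nu$, with $f_i$ and $c$ evaluated at $R_i$. In particular $G_1\ge\mathbb E\,u(R_1,M)$.

The quantity $\Delta(f_2,c)$ is at most $t$ where $f_2<t$, is zero where $t\le f_2\le k$, and is at most $f_2\log(f_2/k)$ where $f_2>k$. So $G_2\le\mathbb E\,u(R_2,M)+t+\tau$.

Finally, $t\le\int c\,d\nu\le1+t$, so $u$ ranges over an interval of length at most $\log(k/t)+1$. Its two expectations differ by at most $t$ times this length. ∎

**Proof of Theorem 1.** The case $\eta=1$ is trivial. Otherwise take $t\in(\eta,1]$ and $\theta_0\in\Theta$ with $\rho(\theta_0)<t$. By Eq. 5, $R_0$ has a garbling $R'$ with $\|p(R',M)-p(R,M)\|\le t$, where $R=\theta(S)$. Lemma 1 and the chain rule give

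$$I[R_0;M|R']=I(\theta_0)-I[R';M]\le\epsilon+I(\theta)-I[R';M]\le y,\qquad y:=\epsilon+\tau+t\log(e^2k/t).$$

The left side is the divergence of $p(R_0,R',M)$ from $p(R_0|R')\,p(R',M)$. Using $p(R_0|R')$ as the kernel in Eq. 4, and marginalizing over $R'$, we get

$$
\delta(R',R_0)\le\big\|p(R_0,R',M)-p(R_0|R')\,p(R',M)\big\|\le v(y).\tag{15}
$$

For every $\theta'\in\Theta$, the triangle inequality now yields

$$
\delta(\theta,\theta')\le\delta(R,R')+\delta(R',R_0)+\delta(\theta_0,\theta')\le2t+\delta(R',R_0).\tag{16}
$$

Combine Eqs. 15 and 16 and let $t\downarrow\eta$. ∎

**Asymptotic form.** Let $\lambda=\log(k/\eta)\to\infty$ and $x=\eta\lambda$. Theorem 1 and Eq. 14 give $W_I\le2\eta+(1+2/\lambda)v(x)$. If $x\le\sqrt\lambda$, then $\eta/v(x)\le(1+x)/\lambda\to0$. If $x>\sqrt\lambda$, then $v(x)\to1$ and we use $W_I\le1$. Hence

$$
W_I(k,\eta)\le(1+o(1))\,v(\eta\log(k/\eta))\qquad\text{whenever }k/\eta\to\infty.\tag{17}
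$$

## Appendix C: noisy clues

The next lemma provides a long list of clues, each concerning a question on which the earlier clues are almost useless. Its proof uses the random hashing idea behind privacy amplification (Impagliazzo et al., 1989; Bennett et al., 1995).

Fix integers $r,m\ge2$, a set $B\subset\mathbb Z_r$ of density $b=|B|/r\in(0,1)$, and $\gamma\in(0,1)$. For $k\ge r^m$, let $X$ be uniform on a set of size $k'=\lfloor k/r^m\rfloor$. For $a\in(b,1]$, let $\xi_1,\xi_2,\dots$ be independent of each other and of $X$. Each $\xi_i$ is uniform on $B$ with probability $a$, and uniform on the complement of $B$ otherwise. Given maps $h_i$ into $\mathbb Z_r$, define

$$Z_i=h_i(X)+\xi_i,\qquad Y_i=(Z_1,\dots,Z_i),$$

with $Y_0$ the empty list.

**Lemma 2.** *There are constants $C,c>0$, depending only on $r,m,\gamma$, with the following property. If $n\,d(a\|b)\le(1-\gamma)\log k$, then $h_1,\dots,h_n$ can be chosen so that for every $i\le n$,*

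$$
\mathbb E\,\max_{z\in\mathbb Z_r}\Pr\big(z-h_i(X)\in B\ \big|\ Y_{i-1}\big)\le b+Ck^{-c}.\tag{18}
$$

*Proof.* Let $w(z)=r\Pr(\xi_1=z)\in[0,r]$. Over $\mathbb Z_r$, the average of $w$ is $1$ and the average of $w\log w$ is $d(a\|b)$. Choose $s\in(0,1)$ with $(1+s)r^s(1-\gamma)\le1-\gamma/2$. For $0\le x\le r$,

$$x^{1+s}-1-(1+s)(x-1)\le s(1+s)r^s\,(x\log x-x+1).$$

Indeed, both sides vanish with their first derivatives at $x=1$, and their second derivatives are ordered on $(0,r]$. Setting $x=w(z)$ and averaging over $z$ gives $\mathbb E\,w(\xi_1)^s\le1+s(1+s)r^s\,d(a\|b)$. Consequently, for $i\le n$,

$$
\mathbb E\prod_{j<i}w(\xi_j)^s\le k^{s(1-\gamma/2)}.\tag{19}
$$

Suppose $h_1,\dots,h_{i-1}$ have been chosen. Write $Y=Y_{i-1}$ and $q_Y(x)=\Pr(X=x|Y)$. By Bayes' rule,

$$q_Y(X)=\frac1{k'}\cdot\prod_{j<i}w(\xi_j)\cdot\frac{r^{-(i-1)}}{p(Y)}.$$

By Eq. 19 and Markov's inequality, the middle factor exceeds $k^{1-\gamma/3}$ with probability at most $k^{-s\gamma/6}$. The last factor has mean at most $1$, so it exceeds $k^{\gamma/6}$ with probability at most $k^{-\gamma/6}$. Since $k'\ge k/(2r^m)$,

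$$
\Pr\big(q_Y(X)>\mu\big)\le2k^{-s\gamma/6},\qquad\mu:=2r^mk^{-\gamma/6}.\tag{20}
$$

Now draw the values $h_i(x)$ independently and uniformly. For fixed $y$ and $z$, the sum

$$\sum_{x:\ q_y(x)\le\mu}q_y(x)\,\mathbf 1\{z-h_i(x)\in B\}$$

has mean at most $b$ and variance at most $\mu$. The largest of $r$ deviations from the mean is at most the square root of their sum of squares. So the maximum of this sum over $z$ has expectation at most $b+\sqrt{r\mu}$.

The omitted values of $x$ contribute, on average over $Y$, at most the probability in Eq. 20. Averaged over $h_i$, the left side of Eq. 18 is therefore at most $b+\sqrt{r\mu}+2k^{-s\gamma/6}$. Fix an $h_i$ meeting this bound and continue inductively. ∎

## Appendix D: minimax optimality

Keep the notation of Appendix C. We first prove that

$$
\eta\le m^{-2}\ \text{ and }\ d(a\|b)\le(1-\gamma)\,\eta\log k\quad\Longrightarrow\quad W_*(k,\eta)\ge\Big(1-\frac1m\Big)\big(a-b-Ck^{-c}\big)-\eta.\tag{21}
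$$

**The experiment.** Put $\ell=\lceil1/(m\eta)\rceil$ and $n=(m-1)\ell$. Since $1/(m\eta)\ge m$,

$$n\le\frac1\eta-\frac1{m\eta}+m-1\le\frac1\eta .$$

Lemma 2 therefore supplies $n$ clues. Introduce further variables, independent of each other and of $(X,Y_n)$:

* a track $T$, uniform on $\{0,\dots,m-1\}$;
* a timer $U$, uniform on $\{1,\dots,\ell\}$;
* keys $K_0,\dots,K_{m-1}$, each uniform on $\mathbb Z_r$.

The signal $S$ consists of these variables together with $X$ and $Y_n$. The measurement is $M=\theta^*(S)=(K_0,\dots,K_{m-1},X)$. It has $r^mk'\le k$ values.

**The filters.** At time $t\in\mathbb Z_{m\ell}$, track $j$ has age $A_j(t)=(t+j\ell)\bmod m\ell$.

* A track of age $A<n$ is *learning*, and displays $Y_A$.
* A track of age $n+i$, with $0\le i<\ell$, is *forgetting*. It displays $Y_n$ if $U>i$, and $Y_0$ otherwise.

At each time exactly one track is forgetting. Define

$$\theta_t(S)=\big(T,\ K_T,\ \text{the display of track }T\text{ at time }t\big).$$

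From time $t$ to time $t+1$, each learning track appends one clue. This includes a track of age $n-1$, because $Y_n$ is always displayed at age $n$. The forgetting track, of age $n+i$, changes its display only if $U=i+1$. This includes the return to age $0$ when $i=\ell-1$.

**Each filter nearly determines its predecessor.** Given $R_{t+1}$, delete the last clue if track $T$ was learning at time $t$, and otherwise do nothing. The result equals $R_t$ except with probability $1/(m\ell)\le\eta$. Thus $\delta(\theta_{t+1},\theta_t)\le\eta$.

**Each filter is much better than its predecessor for one task.** Fix $t$. An action is a triple $(j,\kappa,z)$, where track $j$ is learning at time $t$ and $\kappa,z\in\mathbb Z_r$. Its payoff is

$$u=\mathbf 1\big\{\kappa=K_j\ \text{ and }\ z-h_{A_j(t)+1}(X)\in B\big\},$$

which depends only on the action and $M$. Both filters reveal $T$, so we may compare optimal payoffs conditionally on $T=j$.

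Suppose track $j$ is learning, with age $i-1$. At time $t$, the best action with first entry $j$ has conditional payoff

$$\max_z\Pr\big(z-h_i(X)\in B\ \big|\ Y_{i-1}\big).$$

This is at least $b$, because the average over $z$ is $b$. Any other first entry requires guessing an unseen independent key, and pays at most $1/r\le b$. By Lemma 2, the optimal expected payoff at time $t$ is thus at most $b+Ck^{-c}$. At time $t+1$, the action $(j,K_j,Z_i)$ wins exactly when $\xi_i\in B$, which has probability $a$.

If track $j$ is forgetting, its two displays differ with probability $1/\ell$, so its optimal payoff falls by at most $1/\ell$. Averaging over $T$ gives

$$\delta(\theta_t,\theta_{t+1})\ge V_u(\theta_{t+1})-V_u(\theta_t)\ge\Big(1-\frac1m\Big)\big(a-b-Ck^{-c}\big)-\eta.$$

**Closing the cycle.** For any objective $\mathcal J$, some $t\in\mathbb Z_{m\ell}$ has $\mathcal J(\theta_t)\ge\mathcal J(\theta_{t+1})$. Take $\Theta=\{\theta_t,\theta_{t+1}\}$. Then $\eta_\Theta\le\rho(\theta_{t+1})\le\eta$, while $\theta_t$ maximizes $\mathcal J$ and has regret $\delta(\theta_t,\theta_{t+1})$. This proves Eq. 21.

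For the last sentence of Theorem 2, replace the signal by the pair $(R_t,R_{t+1})$. Let $\theta^*$ be the identity and let the noise function be $p(M|R_t,R_{t+1})$. The laws $p(R_t,M)$ and $p(R_{t+1},M)$ are unchanged, and $R_{t+1}$ now determines $R^*$ except with probability at most $\eta$.

**Proof of Theorem 2.** Put $x=\eta\log k$. By hypothesis $\log(k/\eta)\sim\log k$, so Eqs. 14 and 17 give $W_*\le W_I\le(1+o(1))v(x)$. It remains to show $\liminf W_*/v(x)\ge1$. Passing to a subsequence, we may assume $x\to x_\infty\in[0,\infty]$.

*Case $0<x_\infty<\infty$.* Here $\eta\to0$. Take a nearly optimal pair in Eq. 6 for $x_\infty$, and mix it slightly with $(\frac12,\frac12)$. By convexity, this gives $0<b<a<1$ with $d(a\|b)<x_\infty$ and with $a-b$ arbitrarily close to $v(x_\infty)$. A further small perturbation makes $b$ rational, which fixes suitable $r$ and $B$. For some fixed $\gamma>0$ and any fixed $m$, the hypotheses of Eq. 21 eventually hold. Hence $\liminf W_*\ge(1-1/m)(a-b)$. Let $m\to\infty$ and $a-b\to v(x_\infty)$.

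*Case $x_\infty=0$.* Fix $m$ and $\gamma<\frac12$, and take $r=2$, $b=\frac12$, $a=\frac12+\sqrt{(1-2\gamma)x/2}$. Then $d(a\|b)\sim(1-2\gamma)x$, so Eq. 21 eventually applies. Its constants do not depend on $a$. We have $k^{-c}=o(\sqrt x)$ because $\eta=k^{-o(1)}$, and $\eta/\sqrt x=\sqrt{\eta/\log k}\to0$. By Eq. 14,

$$\liminf W_*/v(x)\ge(1-1/m)\sqrt{1-2\gamma}.$$

Let $m\to\infty$ and $\gamma\to0$.

*Case $x_\infty=\infty$.* For each fixed $x_0>0$, eventually $\eta\ge x_0/\log k$. Monotonicity in $\eta$ and the first case give $\liminf W_*\ge v(x_0)$. Let $x_0\to\infty$. ∎

## Appendix E: small conflict

Throughout this appendix, $x=\eta\log(k/\eta)$ and $k/\eta\to\infty$, except in the proof of Eq. 13. We use the following observation. If $\log k\le C'\log(1/\eta)$ along a subsequence, then along it $\eta\to0$ and $x\le(C'+1)\,\eta\log(1/\eta)\to0$.

**Proof of Eq. 12.** The upper bound is Eq. 17. For the lower bound, pass to a subsequence on which $x$ either stays away from zero or tends to zero. In the first case, the observation shows that $\log(1/\eta)=o(\log k)$, and Theorem 2 applies.

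Suppose then that $x\to0$. Fix $w\in(0,1)$ and put $g=\sqrt{x/2}$. Let $M$ be uniform on $\{1,\dots,k_0\}$, where $k_0=2\lfloor k/2\rfloor$. The signal contains $M$, an independent flag that is raised with probability $w$, and the randomness needed below. Two filters both display the flag, together with the following.

* If the flag is raised, $\theta_1$ displays $M$. The filter $\theta_2$ displays $M$ with probability $1-\eta/w$, and otherwise a uniformly chosen wrong value.
* If the flag is lowered, $\theta_1$ displays nothing. The filter $\theta_2$ displays the parity of $M$, flipped independently with probability $\frac12-g$.

Discarding the parity bit shows that $\delta(\theta_2,\theta_1)\le\eta$. Let $H_2$ be the binary entropy function. Using $wH_2(\eta/w)\ge\eta\log(w/\eta)$ and $k_0-1\ge k/3$, we find

$$
\begin{aligned}
I(\theta_1)-I(\theta_2)&=wH_2(\eta/w)+\eta\log(k_0-1)-(1-w)\,d(\tfrac12+g\|\tfrac12)\\
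&\ge\eta\log\frac{wk}{3\eta}-(1-w)(1+o(1))\,x=(w+o(1))\,x.
\end{aligned}
$$

So mutual information eventually selects $\theta_1$ from $\{\theta_1,\theta_2\}$. Yet $\theta_2$ guesses the parity of $M$ better by at least $(1-w)g-\eta$. Since $\eta=o(g)$ and $g\sim v(x)$, letting $w\to0$ completes the proof. ∎

**Proof of Eq. 13.** Let $\theta$ maximize $I[R;\tilde M]$. We may assume $\eta<1$. Choose $t$, $\theta_0$ and $R'$ as in the proof of Theorem 1.

The function $u(r,\cdot)=\log p(\tilde M=\cdot\,|R=r)$ takes values in $[\log(\beta/k),0]$. We have $\mathbb E\,u(R,\tilde M)=-H[\tilde M|R]$, while Gibbs' inequality gives $\mathbb E\,u(R',\tilde M)\le-H[\tilde M|R']$. Since $\|p(R',\tilde M)-p(R,\tilde M)\|\le t$,

$$I[R_0;\tilde M|R']\le I[R;\tilde M]-I[R';\tilde M]\le t\log(k/\beta).$$

The two laws in Eq. 15 have the same $(R_0,R')$ marginal. Replacing $M$ by $\tilde M$ therefore multiplies their difference by exactly $1-\beta$. It follows that

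$$\delta(R',R_0)\le\frac{v(t\log(k/\beta))}{1-\beta}.$$

Apply Eq. 16 and let $t\downarrow\eta$. ∎

**The range of optimality.** If $\log(1/\eta)=o(\log k)$, then $k\to\infty$ and Theorem 2 gives $W_I/W_*\to1$.

Otherwise there are $c'\in(0,1)$ and a subsequence with $\log k\le(1-c')\log(k/\eta)$. Along it $x\to0$ by the observation above, so $W_I\sim\sqrt{x/2}$ and $\eta=o(\sqrt x)$. By Eqs. 13 and 14, on this subsequence

$$\limsup\frac{W_*}{W_I}\le\frac{\sqrt{1-c'}}{1-\beta}.$$

This is less than $1$ for small $\beta$, which completes the proof of Theorem 3. ∎

## Appendix F: Rényi information

Fix $n\ge2$ and let $M$ be uniform on $k_0=n\lfloor k/n\rfloor$ values. A filter revealing which of $j$ equal cells contains $M$ has

$$I_\alpha=G(j):=\frac{j^{\alpha-1}-1}{\alpha-1}.$$

A filter that displays $M$ with probability $q$, independently of $M$, and otherwise displays a blank has $I_\alpha=qG(k_0)$. As before, the required randomness is part of $S$.

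*Case $\alpha>1$.* Let $\theta_1$ display $M$ with probability $\eta$, and let $\theta_2$ reveal one of $n$ equal cells. Always outputting a blank shows that $\delta(\theta_2,\theta_1)\le\eta$. Since $\eta G(k_0)\to\infty$, the objective eventually selects $\theta_1$. For the task of guessing the cell, $\theta_1$ has regret at least $1-\eta-1/n$.

*Case $\alpha<1$.* Let $\theta_1$ reveal one of $k_0/n$ equal cells, and let $\theta_2$ display $M$ with probability $1-\eta$. Again $\delta(\theta_2,\theta_1)\le\eta$. Also,

$$(1-\alpha)\big[G(k_0/n)-(1-\eta)G(k_0)\big]\ge\eta-(n/k_0)^{1-\alpha},$$

which is eventually positive. So $\theta_1$ is selected. For the task of guessing $M$, it has regret at least $1-\eta-1/n$.

In both cases $\liminf W_{I_\alpha}\ge1-1/n$. Letting $n\to\infty$ proves Proposition 2. ∎
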